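# A Predual Algorithm solving the Non Negative Basis Pursuit Denoising model in one outer iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Predual Proximal Point Algorithm of Malgouyres and Zeng reaches the solutions of the Non Negative Basis Pursuit Denoising model through an infinite sequence of smooth concave maximizations. We show that, with another proximal term, one such maximization is enough. Its maximizers are exactly the solutions, up to an explicit factor, and relative accuracy is preserved. We assume that the dictionary spans the space positively, that the tolerance $\tau$ and the datum $v$ satisfy $0<\tau<\|v\|$, and that a bound $R$ on the norm of the predual solution is known. A gradient costs one decomposition, one recomposition and one scalar equation.

In dimension at least two, we also study the smoothings which are exact for all dictionaries whose predual feasible set has radius less than $R$. None of them improves our normalized Lipschitz constant by more than the factor $(\|v\|+\tau)/(\|v\|-\tau)$. Finally, we characterize the compact convex data constraints, excluding the origin, for which such a smoothing exists.

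AMS Classification : 49N15, 65K05, 90C25

Keywords : Basis Pursuit, proximal point algorithm, exact smoothing, sparse representation

## 1 Introduction

### 1.1 Recollection on the predual approach to Basis Pursuit

Let $(\psi_i)_{i\in I}$ be a finite dictionary in the Euclidean space $\mathbb R^N$. We write $A\lambda=\sum_{i\in I}\lambda_i\psi_i$. Computing $A\lambda$ is a *recomposition*, and computing $(\langle w,\psi_i\rangle)_{i\in I}$ is a *decomposition*. For a datum $v\in\mathbb R^N$ and a tolerance $\tau$, the Non Negative Basis Pursuit Denoising model is

$$
(D)\quad\begin{cases}\min_{\lambda\in\mathbb R_+^I}\ \sum_{i\in I}\lambda_i\\ \text{under the constraint } \|v-A\lambda\|\le\tau .\end{cases}
$$

Its solution set is denoted by $\mathcal S$. A symmetric dictionary gives the usual model with signed coefficients. We suppose that $0<\tau<\|v\|$, since $\lambda=0$ is the solution when $\tau\ge\|v\|$. As in [21], we also suppose that the dictionary spans $\mathbb R^N$ positively. This means that

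$$
K=\{w\in\mathbb R^N,\ \forall i\in I,\ \langle w,\psi_i\rangle\le1\}
$$

is bounded.

The advantage of $(D)$ over the penalized model is that $\tau$ can be read from the noise level. Its drawback is that the constraint couples all the coefficients, so that the projected gradient and coordinate methods used for the penalized model do not apply directly.

Malgouyres and Zeng [21] deal with this difficulty by running the proximal point algorithm on a problem $(P)$ whose dual is $(D)$. Each outer iteration maximizes over $\mathbb R_+^I$ a concave function whose gradient is Lipschitz (their Proposition 2). Their main result (their Proposition 1) says that, if these maximizations are exact, the predual iterates tend to the solution of $(P)$ and the distance from the coefficients to $\mathcal S$ tends to zero.

Later augmented Lagrangian and level-set methods [1, 3, 14, 15, 19] have fast outer convergence, but they also solve a sequence of subproblems. There is a classical reason for this: a differentiable convex penalty is not exact, except in degenerate cases [4]. We show that this obstruction disappears for $(D)$ once the result may be multiplied by a scalar. The limits in the theorem of [21] then become equalities after the first outer iteration.

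### 1.2 Sketch of the paper

Section 2 builds the algorithm under the above hypotheses, given a strict upper bound $R$ on the norm of the solution of $(P)$. Section 2.1 recalls $(P)$ and provides such bounds. Section 2.2 introduces the proximal term and states the main result, Proposition 1. The gradient and its Lipschitz constant are computed in Sections 2.3 and 2.4. Sections 2.5 and 2.6 give Uzawa and Nesterov versions, with rates for the complete algorithm.

Section 3 shows, for $N\ge2$, that the construction is essentially forced if the smoothing is not allowed to depend on the dictionary. Section 3.1 gives a lower bound on the Lipschitz constant. Section 3.2 determines which constraint sets can replace the ball. Existing algorithms and the origin of the ideas are discussed in Section 3.3. The paper contains no numerical experiments.

## 2 Building the algorithm

### 2.1 Predual formulation

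After multiplication by $-\tau$, the predual problem of [21] reads

$$
(P)\qquad \max_{w\in K}\ q(w),\qquad\text{where } q(w)=\langle w,v\rangle-\tau\|w\| .
$$

The function $q$ is concave and positively homogeneous. Its gradient at $w\ne0$ is

$$
y(w)=v-\tau\frac{w}{\|w\|},
$$

and $\langle w,y(w)\rangle=q(w)$. For all $w\in K$ and $\lambda\in\mathbb R^I_+$,

$$
\sum_{i\in I}\lambda_i\ \ge\ \langle w,A\lambda\rangle\ \ge\ q(w)-\|w\|\big(\|v-A\lambda\|-\tau\big). \tag{1}
$$

The set $K$ is a compact neighborhood of $0$, and $q(v)>0$. Hence $(P)$ has a solution $w^*$, and $t^*=q(w^*)$ is positive. This solution is unique, as also follows from Proposition 2 below.

The Kuhn-Tucker conditions provide $\lambda^*\in\mathbb R_+^I$, supported by the constraints active at $w^*$, such that $A\lambda^*=y(w^*)$. This vector is feasible for $(D)$ and its sum is $t^*$. By (1), $t^*$ is the value of $(D)$, and the equality case of (1) gives

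$$
\mathcal S=\Big\{\lambda\in\mathbb R_+^I,\ A\lambda=y(w^*)\ \text{ and }\ \sum_{i\in I}\lambda_i=t^*\Big\}. \tag{2}
$$

In the rest of Section 2, we fix a number $R>\|w^*\|$. Two choices are readily available.

- Any $R>\max_{w\in K}\|w\|$ is suitable. If the dictionary contains an orthonormal basis and its opposite, it is enough that $R>\sqrt N$.
- If $v=A\lambda$ with $\lambda\in\mathbb R_+^I$, then $R=\frac1\tau\sum_i\lambda_i$ is suitable, because $\tau\|w^*\|<\langle w^*,v\rangle\le\sum_i\lambda_i$.

We write

$$
\gamma=\sqrt{\|v\|^2-\tau^2}\qquad\text{and}\qquad L=\frac{R^3\gamma^2}{\tau}.
$$

### 2.2 A proximal term which does not move the solution

An outer iteration of [21] minimizes $-q(w)+\alpha\|w-u\|^2$ over $K$. The quadratic term makes the objective strongly convex, and hence the dual function smooth. It also displaces the minimizer, which is why the center $u$ has to be updated.

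We measure proximity through the values of $q$ instead. When $q(u)$ and $q(w)$ are positive,

$$
-q(w)+\frac{(q(w)-q(u))^2}{q(w)}=\frac{q(u)^2}{q(w)}-2q(u).
$$

The minimizer of this function over $K\cap\{q>0\}$ is $w^*$, whatever $u$ is. The center only fixes a scale, and we take $q(u)=1$. We also add the constraint $\|w\|\le R$, which is inactive at $w^*$ and will not be dualized. This leads to

$$
G(w)=\begin{cases}1/q(w)&\text{if } q(w)>0\text{ and }\|w\|\le R,\\ +\infty&\text{otherwise.}\end{cases}
$$

The function $G$ is convex and lower semicontinuous, and its domain is nonempty and bounded. The dual function associated with the constraints defining $K$ is

$$
f(\lambda)=\varphi(A\lambda)-\sum_{i\in I}\lambda_i,\qquad\text{where }\ \varphi(z)=\min_{w\in\mathbb R^N}\ G(w)+\langle w,z\rangle . \tag{3}
$$

We will see that the minimizer in (3), denoted by $w(z)$, is unique. Although $G$ contains no quadratic term, it is strongly convex, so that $\nabla f$ is Lipschitz on all of $\mathbb R^I$. The algorithm is given in Table 1.

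> 1. Maximize $f$ over $\mathbb R_+^I$ with a gradient based algorithm, and call the result $\lambda$.
> 2. Return $w=w(A\lambda)$ and $\overline\lambda=q(w)^2\,\lambda$.

TAB. 1 – General form of the algorithm. It has no outer loop.

The following proposition is our main result. It is proved in the Appendix.

**Proposition 1** *Assume that $K$ is bounded, $0<\tau<\|v\|$ and $R>\|w^*\|$. For $\lambda\in\mathbb R_+^I$, let $w$ and $\overline\lambda$ be given by step 2 of Table 1.*

1. *The maximum of $f$ over $\mathbb R_+^I$ is $1/t^*$, and the set of maximizers is $\mathcal S/t^{*2}$. For every maximizer, $w=w^*$ and $\overline\lambda\in\mathcal S$.*
2. *If $f(\lambda)\ge(1-\varepsilon)/t^*$ with $0\le\varepsilon<1$, then*
$$
\sum_{i\in I}\overline\lambda_i\le\frac{t^*}{1-\varepsilon},\qquad
0\le\|v-A\overline\lambda\|-\tau\le\frac{\varepsilon\,t^*}{(1-\varepsilon)(R-\|w^*\|)},\qquad
\|w-w^*\|^2\le\frac{2L\varepsilon}{t^*}.
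$$
3. *If moreover $2L\varepsilon<t^*(R-\|w^*\|)^2$, then $\|v-A\overline\lambda\|=\tau$. In particular, $\overline\lambda$ is feasible for $(D)$.*

### 2.3 Computation of the gradient and of step 2

Fix $z\in\mathbb R^N$. Let $w$ be in the domain of $G$, and put $s=q(w)^{-2}$. The gradient of $1/q$ at $w$ is $-s\,y(w)$. Therefore $w$ is a minimizer in (3) if and only if, for some $\nu$,

$$
sv-z=(s\tau+\nu)\frac{w}{\|w\|},\qquad \nu\ge0,\qquad \nu\,(R-\|w\|)=0. \tag{4}
$$

In that case $\nu=\|sv-z\|-s\tau$, and

$$
\varphi(z)=\frac1{q(w)}+s\,q(w)-\nu\|w\|=2\sqrt s-R\nu .
$$

On the other hand, $1/q(w)\ge2\sqrt\sigma-\sigma q(w)$ for every $\sigma>0$. Writing $x_+=\max(x,0)$, we get

$$
\varphi(z)\ge2\sqrt\sigma-\big(\langle w,\sigma v-z\rangle-\sigma\tau\|w\|\big)\ge2\sqrt\sigma-R\big(\|\sigma v-z\|-\sigma\tau\big)_+ .
$$

We have proved that

$$
\varphi(z)=\max_{\sigma>0}\ \Big[2\sqrt\sigma-R\big(\|\sigma v-z\|-\sigma\tau\big)_+\Big], \tag{5}
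$$

and that $s$ attains the maximum. The bracket is strictly concave in $\sigma$, so $s$ is unique. By (4), $w$ is the positive multiple of $sv-z$ at which $q$ equals $s^{-1/2}$. Thus $w$ is unique too, and

$$
w(z)=\frac{sv-z}{\sqrt s\ q(sv-z)} . \tag{6}
$$

It remains to find $s$. Put $b=\langle z,v\rangle$ and $\Delta=b^2-\gamma^2\|z\|^2$. If $\nu=0$, then $\gamma^2s^2-2bs+\|z\|^2=0$ and $q(sv-z)=\gamma^2s-b>0$. Consequently

$$
b>0,\qquad\Delta>0,\qquad s=\frac{b+\sqrt\Delta}{\gamma^2},\qquad \tau^2s\le R^2\Delta, \tag{7}
$$

where the last inequality expresses $\|w\|\le R$. Conversely, if (7) holds, then $w=(sv-z)/\sqrt{s\Delta}$ has $q(w)=s^{-1/2}$ and $\|w\|\le R$, and it satisfies (4) with $\nu=0$.

When the inequalities in (7) do not all hold, we have $\nu>0$ and $\|w\|=R$. Then $s$ solves

$$
\frac1{\sqrt s}=R\left(\frac{s\|v\|^2-b}{\sqrt{s^2\|v\|^2-2bs+\|z\|^2}}-\tau\right). \tag{8}
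$$

The left side is decreasing, and the right side is the derivative of a convex function of $s$. The root is therefore unique. It can be found by bisection, at a cost independent of $N$ once $b$ and $\|z\|^2$ are known. Under the condition of the third statement of Proposition 1, the explicit formula (7) applies.

Finally, Proposition 2 below gives

$$
\nabla f(\lambda)=\big(\langle w(A\lambda),\psi_i\rangle-1\big)_{i\in I}. \tag{9}
$$

A gradient thus requires one recomposition and one decomposition, as in [21], together with the computation of $s$.

### 2.4 The Lipschitz constant of the gradient

**Proposition 2** *For $0<\tau<\|v\|$ and any $R>0$, the function $G$ is strongly convex with modulus $1/L$. The function $\varphi$ is concave and differentiable, and $\nabla\varphi(z)=w(z)$ is $L$-Lipschitz. Hence $\nabla f$ is $C$-Lipschitz with $C=LM_2$, where $M_2=\|A\|^2$.*

*Proof.* Let $w$ be in the domain of $G$. Put $e=w/\|w\|$, $y=y(w)$ and $a=\langle y,e\rangle=q(w)/\|w\|>0$. The subscript $\perp$ denotes the component orthogonal to $e$.

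For $x\in\mathbb R^N$, the second derivative of $1/q$ at $w$ in the direction $x$ is

$$
Q(x)=\frac{2\langle y,x\rangle^2}{q(w)^3}+\frac{\tau\|x_\perp\|^2}{\|w\|\,q(w)^2}
=\frac1{\|w\|^3}\left(\frac{2\langle y,x\rangle^2}{a^3}+\frac{\tau\|x_\perp\|^2}{a^2}\right).
$$

Since $\langle y,x\rangle=a\langle e,x\rangle+\langle y_\perp,x_\perp\rangle$, we can write

$$
x=\frac{\langle y,x\rangle}{a}\,e+\Big(x_\perp-\frac{\langle y_\perp,x_\perp\rangle}{a}\,e\Big).
$$

The squared norm of the term in parentheses is at most $\|x_\perp\|^2(1+\|y_\perp\|^2/a^2)=\|x_\perp\|^2\|y\|^2/a^2$. The triangle and Cauchy-Schwarz inequalities then give

$$
\|x\|^2\le\left(\frac{|\langle y,x\rangle|}{a}+\frac{\|y\|\,\|x_\perp\|}{a}\right)^2
\le\left(\frac a2+\frac{\|y\|^2}{\tau}\right)\|w\|^3\,Q(x).
$$

From $v=y+\tau e$, we get $\|y\|^2=\gamma^2-2\tau a$. Therefore

$$
\|x\|^2\le\Big(\frac{\gamma^2}{\tau}-\frac{3a}{2}\Big)\|w\|^3\,Q(x)\le L\,Q(x).
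$$

The domain of $G$ is convex, so this proves the first claim.

A proper lower semicontinuous convex function is strongly convex with modulus $1/L$ if and only if its conjugate is finite and has an $L$-Lipschitz gradient ([24], Prop. 12.60). That gradient is the point at which the supremum defining the conjugate is attained. Since $\varphi(z)=-G^*(-z)$, the other claims follow. □

### 2.5 Uzawa version of the algorithm

Table 2 performs step 1 of Table 1 by projected gradient ascent.

> - Choose $\lambda^0\in\mathbb R_+^I$ and $\rho\in(0,2/C)$.
> - For $k=0,1,\dots$
>   1. Compute $z=A\lambda^k$, then $s$ by (7) or (8), then $w^k=w(z)$ by (6).
>   2. Set $\overline\lambda^k=\lambda^k/s$.
>   3. For all $i\in I$, set $\lambda_i^{k+1}=\big(\lambda_i^k+\rho(\langle w^k,\psi_i\rangle-1)\big)_+$.

TAB. 2 – Uzawa version of the algorithm.

The constraints on $\lambda$ are separable, so the coefficients can also be updated one at a time. In the *coordinate version*, an iteration visits each $i\in I$ once and replaces $\lambda_i$ by $(\lambda_i+\rho_i\,\partial_if(\lambda))_+$. The derivative is taken at the current point, and the fixed steps $\rho_i>0$ satisfy $\rho_iL\|\psi_i\|^2<2$.

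**Proposition 3** *Under the hypotheses of Proposition 1, the following holds for the Uzawa and coordinate versions, from any starting point. There exist $\lambda^*\in\mathcal S$, $M>0$ and $\theta\in(0,1)$, depending on the problem, the steps and the starting point, such that*

$$
\|\overline\lambda^k-\lambda^*\|+\|w^k-w^*\|\le M\theta^k\qquad\text{for all }k.
$$

*Moreover, $\|v-A\overline\lambda^k\|=\tau$ for all large $k$.*

*Proof.* We follow the error bound approach of Luo and Tseng [17]. Put $\mathcal S'=\mathcal S/t^{*2}$ and $z^*=y(w^*)/t^{*2}=-\nabla G(w^*)$. For $\lambda\in\mathbb R_+^I$ and $z=A\lambda$, the gap $\delta(\lambda)=1/t^*-f(\lambda)$ is a sum of two nonnegative terms:

$$
\delta(\lambda)=\Big[G(w^*)+\langle w^*,z\rangle-\varphi(z)\Big]+\Big[\sum_{i\in I}\lambda_i-\langle w^*,z\rangle\Big]. \tag{10}
$$

Since $\|w^*\|<R$, the function $G$ is $C^2$ on a closed ball of some radius $r>0$ around $w^*$, with Hessian bounded by some $\Lambda$. Test (3) with $w^*-\eta(z-z^*)$, where $\eta=\min(1/\Lambda,\ r/\|z-z^*\|)$. This shows that the first bracket in (10) is at least

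$$
\tfrac12\min\big(\|z-z^*\|^2/\Lambda,\ r\|z-z^*\|\big).
$$

Since $\langle w^*,z^*\rangle=1/t^*$, the second bracket gives

$$
\Big|\sum_{i\in I}\lambda_i-\frac1{t^*}\Big|\le\delta(\lambda)+R\|z-z^*\| .
$$

By (2), $\mathcal S'$ is the polyhedron $\{\lambda\ge0,\ A\lambda=z^*,\ \sum_i\lambda_i=1/t^*\}$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining relations. So there is $c>0$ such that

$$
\operatorname{dist}(\lambda,\mathcal S')^2\le c\,\delta(\lambda)\qquad\text{whenever }\lambda\in\mathbb R_+^I\text{ and }\delta(\lambda)\le\delta(\lambda^0). \tag{11}
$$

Put $\delta_k=\delta(\lambda^k)$ and $d_k=\|\lambda^{k+1}-\lambda^k\|$. The Lipschitz bound on the gradient gives

$$
\delta_k-\delta_{k+1}\ge c_1d_k^2,
$$

with $c_1=1/\rho-C/2$ for the Uzawa version and $c_1=\min_i(1/\rho_i-L\|\psi_i\|^2/2)$ for the coordinate version.

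Let $g_i$ be the partial derivative used to update $\lambda_i^k$, and put $\rho_i=\rho$ in the Uzawa version. In both versions, $|g_i-\partial_if(\lambda^{k+1})|\le Cd_k$, and

$$
\Big(g_i-\frac{\lambda_i^{k+1}-\lambda_i^k}{\rho_i}\Big)(\lambda_i-\lambda_i^{k+1})\le0\qquad\text{for all }\lambda_i\ge0 .
$$

Take for $\lambda$ the projection of $\lambda^{k+1}$ on $\mathcal S'$, and let $c_2=C\sqrt{\#I}+\max_i1/\rho_i$. The concavity of $f$ and (11) give

$$
\delta_{k+1}\le\langle\nabla f(\lambda^{k+1}),\lambda-\lambda^{k+1}\rangle\le c_2\,d_k\sqrt{c\,\delta_{k+1}} .
$$

Hence $\delta_{k+1}\le(c\,c_2^2/c_1)(\delta_k-\delta_{k+1})$, and $\delta_k$ decays geometrically. So does $d_k$. It follows that $\lambda^k$ converges at a geometric rate to a point of $\mathcal S'$.

The map $w(\cdot)$ is Lipschitz and $\overline\lambda^k=q(w^k)^2\lambda^k$, which gives the stated estimate. The last claim is the third statement of Proposition 1. □

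The whole sequence of coefficients therefore converges, even when $(D)$ has several solutions.

### 2.6 Nesterov version of the algorithm

Table 3 performs step 1 of Table 1 with Nesterov's acceleration [22], in the form given in [2].

> - Set $\lambda^0=\mu^1=0$ and $r_1=1$.
> - For $k=1,2,\dots$
>   1. Set $\lambda^k=\big(\mu^k+\nabla f(\mu^k)/C\big)_+$, using (9).
>   2. Set $r_{k+1}=\big(1+\sqrt{1+4r_k^2}\big)/2$.
>   3. Set $\mu^{k+1}=\lambda^k+\frac{r_k-1}{r_{k+1}}(\lambda^k-\lambda^{k-1})$.
> - Apply step 2 of Table 1 to the last $\lambda^k$.

TAB. 3 – Nesterov version of the algorithm.

By Theorem 4.4 of [2], $\max f-f(\lambda^k)\le2C\|\lambda'\|^2/(k+1)^2$ for every maximizer $\lambda'$ of $f$ over $\mathbb R_+^I$. Take $\lambda'=\lambda^*/t^{*2}$ with $\lambda^*\in\mathcal S$. The last two statements of Proposition 1 then apply to $\lambda^k$ with

$$
\varepsilon=\frac{2C\,\|\lambda^*\|^2}{t^{*3}\,(k+1)^2}, \tag{12}
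$$

as soon as this number is less than $1$. In [21], the rate $1/k^2$ concerns one inner problem. Here it concerns the objective and the constraint of $(D)$, and the constraint is eventually satisfied exactly.

## 3 Optimality and scope of the construction

### 3.1 A lower bound for all exact smoothings

In this section and the next, $N\ge2$ and $R>0$. Let $\mathcal B$ be a nonempty compact convex set with $0\notin\mathcal B$. We denote by $(D_{\mathcal B})$ the problem of minimizing $\sum_i\lambda_i$ over $\mathbb R_+^I$ under the constraint $A\lambda\in\mathcal B$. Problem $(D)$ corresponds to the ball of center $v$ and radius $\tau$.

A finite dictionary is called *admissible* if $\|w\|<R$ on $K$. Let $\tilde\varphi:\mathbb R^N\to\mathbb R$ be concave, with an $\tilde L$-Lipschitz gradient, $\tilde L>0$. We call $\tilde\varphi$ an *exact smoothing* if, for every admissible dictionary, the function

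$$
\tilde f(\lambda)=\tilde\varphi(A\lambda)-\sum_{i\in I}\lambda_i
$$

attains its maximum over $\mathbb R_+^I$, and each maximizer has the form $s\lambda^*$, where $s>0$ and $\lambda^*$ solves $(D_{\mathcal B})$. Thus $\tilde\varphi$ may depend on $\mathcal B$ and $R$, but not on the dictionary. The corresponding predual objective is

$$
\tilde G(w)=\sup_{z\in\mathbb R^N}\ \tilde\varphi(z)-\langle w,z\rangle .
$$

Every strongly convex replacement for the objective of $(P)$ leads to a function of the form $\tilde f$. This includes the functions maximized in [21].

The constant $\tilde L$ can be changed at will by changing the unit of $\lambda$. The quantity to compare is the *normalized constant* $\tilde Ls$. It is the Lipschitz constant of the gradient of $z\mapsto\tilde\varphi(sz)/s$, for which the maximizer is $\lambda^*$ itself. By Propositions 1 and 2, $\varphi$ is an exact smoothing for the ball, with normalized constant $L/t^{*2}$.

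**Proposition 4** *Let $N\ge2$ and $0<\tau<\|v\|$, and let $\tilde\varphi$ be an exact smoothing for the ball of center $v$ and radius $\tau$.*

1. *There is a strictly convex decreasing function $h$ such that $\tilde G(w)=h(q(w))$ whenever $q(w)>0$ and $\|w\|<R$.*
2. *For every admissible dictionary and every maximizer $s\lambda^*$ of $\tilde f$, we have $-s\in\partial h(t^*)$ and*
$$
\tilde L\,s\ \ge\ \Big(1-\frac{2\tau t^*}{R\gamma^2}\Big)\frac{L}{t^{*2}}\ \ge\ \frac{\|v\|-\tau}{\|v\|+\tau}\ \frac{L}{t^{*2}} . \tag{13}
$$

The proof is in the Appendix. The bound (13) holds for each admissible dictionary, and its last factor is close to $1$ when the noise level is small compared with the datum. The proposition has four further consequences.

- The constant $L$ is the best Lipschitz constant of $\nabla\varphi$. To see this, apply (13) to $\varphi$ and make $t^*$ tend to $0$ by dilating the dictionary.
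- A rescaling is necessary. Since $h$ is strictly convex, different values of $t^*$ give different values of $s$.
- A bound such as $R$ is necessary. For a fixed dictionary, the lower bound in (13) tends to infinity with $R$, so no function is an exact smoothing for all $R$.
- No proximal term $\alpha\|w-u\|^2$ with $\alpha>0$ gives an exact smoothing. Indeed, in a plane containing $v$, the positive level curves of $q$ are arcs of hyperbolas, and $\|w-u\|$ is not constant on them.

### 3.2 Other data constraints and other regularizers

For a general set $\mathcal B$, we put $q(w)=\min_{y\in\mathcal B}\langle w,y\rangle$ and denote by $Y(w)$ the set of minimizers. For the ball, this is the previous function $q$, and $Y(w)=\{y(w)\}$ when $w\neq0$.

**Proposition 5** *Let $N\ge2$, $R>0$, and let $\mathcal B$ be a nonempty compact convex set with $0\notin\mathcal B$. An exact smoothing exists if and only if the following condition holds.*

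*(C) For every $\varepsilon>0$ there is $r>0$ such that, whenever $\|e\|=1$, $q(e)\ge\varepsilon$ and $y\in Y(e)$, the ball of center $y+re$ and radius $r$ is contained in $\mathcal B$.*

The proof is in the Appendix. Condition (C) asks that the side of $\mathcal B$ facing the origin have locally bounded curvature. It holds for convex bodies with a $C^2$ boundary, such as ellipsoids and $l^p$ balls with $2\le p<\infty$. It fails for polytopes, because some $e$ with $q(e)>0$ exposes a vertex. This excludes the $l^1$ and $l^\infty$ constraints, and the noiseless case $\tau=0$.

Let us return to the ball. The exactness of $\varphi$ does not rely on the finiteness of the dictionary. Let $E\ge0$ be convex, positively homogeneous and $R_0$-Lipschitz on $\mathbb R^N$, with $R_0<R$. Suppose that $t^*=\min_{\|z-v\|\le\tau}E(z)$ is positive. Then

$$
E(z)+R(\|v-z\|-\tau)_+\ \ge\ t^*+(R-R_0)(\|v-z\|-\tau)_+ .
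$$

With this inequality in place of (14), the calculation (15) of the Appendix shows that the maximizers of $\varphi-E$ are the minimizers of $E$ over the ball, divided by $t^{*2}$. This applies to the nuclear norm and to the discrete total variation.

### 3.3 Existing algorithms and related ideas

The algorithm of [21] is an augmented Lagrangian method in the sense of Rockafellar [23]. Under error bounds, such methods have linear or superlinear outer rates [15, 18]. Level-set methods reach $(D)$ by root finding, each evaluation being a regularized or constrained least squares problem [1, 3]. Recent secant versions are studied in [14, 19]. For polyhedral gauges, the method of [14] is locally three-step quadratically convergent. Proposition 1 replaces these sequences of subproblems by a single one, which is smooth but not quadratic.

Finite algorithms also exist. The homotopy method solves linear systems along a path which may have exponentially many pieces [20]. Langlois and Darbon [13] solve the penalized model exactly through finitely many nonnegative least squares problems.

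Among single-loop methods, the primal-dual algorithm [5] has a general guarantee of order $1/k$. Zhang and Lan [25] obtain the order $1/k^2$ for smooth functional constraints, using a linearly constrained step. The order in (12) is therefore already known for $(D)$, and we do not claim a better constant. The contribution is the exact reformulation, to which ordinary gradient and coordinate methods apply without modification.

Exactness has a cost in conditioning. The penalized model with the ideal, unknown parameter has a data term with constant $\|w^*\|/\tau$. Our normalized constant is larger by the factor $R^3\gamma^2/(\|w^*\|\,t^{*2})$. By Proposition 4, exact smoothings cannot avoid this loss, up to the factor in (13).

Other exact reformulations give up a property that we keep. The classical exact penalty is not differentiable [4], and differentiable exact penalties are in general not convex [7]. The squared residual of the optimality conditions is smooth and convex [12]. However, it involves both primal and dual variables, and an accuracy $\varepsilon$ on it only gives residuals of order $\sqrt\varepsilon$. Conditions under which a regularization preserves solutions are studied in [10].

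Several ingredients of our construction are borrowed. The scale variable in (5) is the homogenization of Charnes and Cooper [6], applied to the classical exact penalty. Reciprocal optimal values are a feature of gauge duality [8, 9]. The closest idea that we know is due to Liu and Grimmer [16], who show that the squared gauge of a smooth or strongly convex set around the origin inherits the corresponding property. Proposition 2 is a counterpart for a set which excludes the origin, with a reciprocal in place of the square. To our knowledge, Propositions 1, 4 and 5 are new.

## Appendix : proofs of Propositions 1, 4 and 5

### Proof of Proposition 1

Let $\Phi(\lambda)=\sum_i\lambda_i+R(\|v-A\lambda\|-\tau)_+$. Inequality (1) with $w=w^*$ gives, on $\mathbb R_+^I$,

$$
\Phi(\lambda)\ \ge\ t^*+(R-\|w^*\|)\big(\|v-A\lambda\|-\tau\big)_+ . \tag{14}
$$

Thus $\Phi\ge t^*$, with equality exactly on $\mathcal S$. By (5),

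$$
f(\lambda)=\max_{\sigma>0}\big[2\sqrt\sigma-\sigma\,\Phi(\lambda/\sigma)\big]=2\sqrt s-s\,\Phi(\overline\lambda)\ \le\ \frac1{\Phi(\overline\lambda)}\ \le\ \frac1{t^*}, \tag{15}
$$

where $s=q(w)^{-2}$ and $\overline\lambda=\lambda/s$. If both inequalities are equalities, then $\overline\lambda\in\mathcal S$ and $s=1/t^{*2}$, so that $\lambda\in\mathcal S/t^{*2}$. Conversely, if $\lambda\in\mathcal S/t^{*2}$, the choice $\sigma=1/t^{*2}$ gives $f(\lambda)\ge1/t^*$. This identifies the maximum and the maximizers.

The point $w$ minimizes $G+\langle\cdot,A\lambda\rangle$, which is strongly convex by Proposition 2. Since $w^*\in K$,

$$
f(\lambda)+\frac{\|w-w^*\|^2}{2L}\ \le\ G(w^*)+\langle w^*,A\lambda\rangle-\sum_{i\in I}\lambda_i\ \le\ \frac1{t^*}. \tag{16}
$$

Hence $w=w^*$ at every maximizer, and the first statement is proved.

Now let $f(\lambda)\ge(1-\varepsilon)/t^*$. By (15), $\Phi(\overline\lambda)\le t^*/(1-\varepsilon)$. This bounds $\sum_i\overline\lambda_i$ and, through (14), it bounds $\|v-A\overline\lambda\|-\tau$ from above. By (4), the latter quantity equals $\nu/s\ge0$. The bound on $\|w-w^*\|$ follows from (16).

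Under the condition of the third statement, this last bound gives $\|w\|<R$, and therefore $\nu=0$. □

### The structure of an exact smoothing

We use the notation of Section 3.2. Put $d=\operatorname{dist}(0,\mathcal B)=\max_{\|e\|=1}q(e)$ and $\beta=\max_{y\in\mathcal B}\|y\|$. The function $q$ is concave and $\beta$-Lipschitz, and $Y(w)$ is its superdifferential at $w$. The set

$$
U=\{w\in\mathbb R^N,\ q(w)>0\text{ and }\|w\|<R\}
$$

is open and convex, and $q(U)=(0,Rd)$.

Let $\tilde\varphi$ be an exact smoothing. By conjugacy, $\tilde G$ is strongly convex with modulus $1/\tilde L$, and

$$
w=\nabla\tilde\varphi(z)\iff -z\in\partial\tilde G(w). \tag{17}
$$

We proceed in three stages.

*First stage: for each $w\in U$, there are $s>0$ and $y\in Y(w)$ such that $\nabla\tilde\varphi(sy)=w$.*

Put $t=q(w)$. The compact set $Y(w)/t$ lies in the hyperplane $\{\psi,\ \langle w,\psi\rangle=1\}$. Let $\psi_1,\dots,\psi_N$ be the vertices of a simplex of this hyperplane containing $Y(w)/t$ in its relative interior. They form a basis of $\mathbb R^N$.

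Choose a polytope contained in the open ball of radius $R$, with $0$ and $w$ in its interior. Write it as $\{x,\ \langle x,\psi_j\rangle\le1\text{ for }N<j\le n\}$. The dictionary $(\psi_1,\dots,\psi_n)$ is admissible, and $\langle w,\psi_j\rangle<1$ for $j>N$.

Every feasible point of $(D_{\mathcal B})$ satisfies $\sum_i\lambda_i\ge\langle w,A\lambda\rangle\ge t$. Equality holds throughout if and only if $\lambda_j=0$ for $j>N$ and $A\lambda\in Y(w)$. Such points exist, so they are the solutions. By the choice of the simplex, their first $N$ coordinates are positive.

Let $s\lambda^*$ maximize $\tilde f$, and put $y=A\lambda^*\in Y(w)$. The first $N$ partial derivatives of $\tilde f$ vanish at $s\lambda^*$. Thus $\langle\nabla\tilde\varphi(sy),\psi_i\rangle=1=\langle w,\psi_i\rangle$ for $i\le N$, and $\nabla\tilde\varphi(sy)=w$.

*Second stage: $\tilde G=h\circ q$ on $U$, with $h$ strictly convex.*

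By the first stage and (17), $\tilde G$ is finite on $U$, hence locally Lipschitz there. Let $w_0,w_1\in U$ satisfy $q(w_0)=q(w_1)=t$. For $\sigma\in[0,1]$, put

$$
w_\sigma=(1-\sigma)w_0+\sigma w_1,\qquad c(\sigma)=t\,w_\sigma/q(w_\sigma).
$$

Concavity gives $q(w_\sigma)\ge t$. So $c$ is a Lipschitz path in $U$ from $w_0$ to $w_1$, along which $q=t$.

Both $c$ and $\tilde G\circ c$ are differentiable at almost every $\sigma\in(0,1)$. At such a point, let $s$ and $y$ be given by the first stage for $c(\sigma)$. The function $\langle y,c(\cdot)\rangle$ is at least $t$, and equals $t$ at $\sigma$. By (17), the function $\tilde G(c(\cdot))+s\langle y,c(\cdot)\rangle$ is also minimal at $\sigma$. Both derivatives vanish, so $(\tilde G\circ c)'(\sigma)=0$. Hence $\tilde G(w_0)=\tilde G(w_1)$.

This defines $h$ on $(0,Rd)$. If $e_0$ is a unit vector with $q(e_0)=d$, then $h(t)=\tilde G(te_0/d)$, which is strictly convex.

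*Third stage: for $w\in U$, $y\in Y(w)$ and $s>0$,*

$$
-sy\in\partial\tilde G(w)\iff-s\in\partial h(q(w)). \tag{18}
$$

For a convex function, it is enough to check a subgradient inequality locally. The direct implication follows by restricting $\tilde G$ to the ray through $w$, since $\langle y,w\rangle=q(w)$. Conversely, if $-s\in\partial h(q(w))$ and $w'\in U$, then

$$
\tilde G(w')-\tilde G(w)\ge-s\big(q(w')-q(w)\big)\ge-s\langle y,w'-w\rangle .
$$

This proves (18).

By the first stage and (18), $h$ has a negative subgradient at every point of $(0,Rd)$. So $h$ is decreasing and all its subgradients are negative.

Finally, let $w,w'\in U$ satisfy $q(w)=q(w')=t$, and let $y\in Y(w)$ and $-s\in\partial h(t)$. Since $\tilde G(w')=\tilde G(w)$, strong convexity and (18) give

$$
\|w'-w\|^2\le2\tilde Ls\,\big(\langle y,w'\rangle-q(w')\big). \tag{19}
$$

### Proof of Proposition 4

The first statement has just been proved. Consider an admissible dictionary and a maximizer $s\lambda^*$ of $\tilde f$. We have $w^*\in U$. By (2), the vector $y^*=A\lambda^*$ equals $y(w^*)$.

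The first stage gives $s_0>0$ with $\nabla\tilde\varphi(s_0y^*)=w^*$. Thus $s_0y^*$ maximizes $\tilde\varphi-\langle w^*,\cdot\rangle$. Since $\sum_i\lambda_i^*=\langle w^*,y^*\rangle$, the inequality $\tilde f(s\lambda^*)\ge\tilde f(s_0\lambda^*)$ says that $sy^*$ maximizes this function too. Hence $\nabla\tilde\varphi(sy^*)=w^*$, and $-s\in\partial h(t^*)$ by (17) and (18).

We may therefore use (19) on the whole level set $U\cap\{q=t^*\}$. In a plane through $0$ and $v$, with the polar angle $\theta$ measured from $v$, this set is the curve

$$
\varrho(\theta)=\frac{t^*}{a(\theta)},\qquad a(\theta)=\|v\|\cos\theta-\tau,
$$

restricted to $0<\varrho<R$. Let $w$ and $w'$ be its points of angles $\theta$ and $\theta'$. Then

$$
\langle y(w),w'\rangle-q(w')=\tau\varrho(\theta')\big(1-\cos(\theta'-\theta)\big).
$$

Divide (19) by $(\theta'-\theta)^2$ and let $\theta'\to\theta$. Since $\dot\varrho=\varrho\,\|v\|\sin\theta/a$, we obtain

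$$
\tilde Ls\ \ge\ \frac{\varrho^2+\dot\varrho^2}{\tau\varrho}
=\frac{\varrho}{\tau}\,\frac{a^2+\|v\|^2\sin^2\theta}{a^2}
=\frac{\varrho^3}{\tau\,t^{*2}}\Big(\gamma^2-\frac{2\tau t^*}{\varrho}\Big).
$$

Letting $\varrho$ tend to $R$ along the curve gives the first inequality of (13). The second follows from $t^*<R(\|v\|-\tau)$. □

### Proof of Proposition 5

*Condition (C) is necessary.* Fix $\varepsilon\in(0,d]$, since there is nothing to prove for larger values. Put $t=R\varepsilon/2$ and $\eta=\varepsilon/(4\beta)$, and choose $-s\in\partial h(t)$.

Let $\|e\|=1$, $q(e)\ge\varepsilon$ and $y\in Y(e)$. The function $p(x)=\langle y,x\rangle-q(x)$ is nonnegative, convex and positively homogeneous, and $p(e)=0$.

If $e'$ is a unit vector with $\|e'-e\|\le\eta$, then $q(e')>\varepsilon/2$. So $w=te/q(e)$ and $w'=te'/q(e')$ belong to $U$. We have $\|w'-w\|^2\ge\|w\|\,\|w'\|\,\|e'-e\|^2$ and $\|w\|\ge t/d$. Hence (19) gives

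$$
p(e')\ge\frac{t}{2\tilde Lsd}\,\|e'-e\|^2\qquad\text{when }\|e'\|=1\text{ and }\|e'-e\|\le\eta. \tag{20}
$$

We claim that $p(e')>0$ for every unit vector $e'\ne e$.

- If $p(e')=0$ and $e'\neq-e$, then $p$ vanishes on the shorter arc from $e$ to $e'$. This contradicts (20).
- If $p(-e)=0$, then $Y(e)=\mathcal B$. Take a unit vector $e''\ne e$ within distance $\eta$ of $e$, and $y''\in Y(e'')\subset Y(e)$. Inequality (20), applied with $y''$ in place of $y$, fails at $e''$.

The triples $(e,y,e')$ as above with $\|e'-e\|\ge\eta$ form a compact set. On this set, $\langle y,e'\rangle-q(e')$ is continuous and positive. Together with (20), this yields $r>0$, independent of $e$ and $y$, such that $p(e')\ge\frac r2\|e'-e\|^2$ for all unit vectors $e'$. Equivalently,

$$
\langle y+re,e'\rangle-r\ge q(e')\qquad\text{for all unit vectors }e'.
$$

The set $\mathcal B$ is the intersection of the half-spaces $\{\langle\cdot,e'\rangle\ge q(e')\}$. It therefore contains the ball of center $y+re$ and radius $r$.

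*Condition (C) is sufficient.* For $\varepsilon\in(0,d]$, let $r(\varepsilon)$ be the largest radius allowed in (C). It is nondecreasing in $\varepsilon$. We can therefore choose a convex $C^1$ function $g$ on $(0,\infty)$ such that $g'>0$ and

$$
g'(1/t)\ge\frac1{r(t/R)}\qquad\text{for }0<t\le Rd .
$$

Put $h(t)=g(1/t)$. Define $\tilde G=h\circ q$ on $W=\{q>0\}\cap\{\|w\|\le R\}$, and $\tilde G=+\infty$ elsewhere. This function is lower semicontinuous, because $h(t)\to+\infty$ as $t\to0$.

Let $w_0\in W$, and put $t=q(w_0)$, $e=w_0/\|w_0\|$ and $r=r(t/R)$. Take $y\in Y(e)$. Since $q(e)\ge t/R$, the ball of center $y+re$ and radius $r$ lies in $\mathcal B$. In particular, it excludes the origin and its center has norm at most $\beta$. The function

$$
q_0(w)=\langle w,y+re\rangle-r\|w\|
$$

satisfies $q_0\ge q$, with equality at $w_0$. Hence, on $W$,

$$
\tilde G\ \ge\ g(1/t)+g'(1/t)\Big(\frac1{q_0}-\frac1t\Big),
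$$

with equality at $w_0$. By Proposition 2, applied to this ball, the right side is strongly convex on $W$ with modulus $g'(1/t)\,r/(R^3\beta^2)\ge1/(R^3\beta^2)$.

Thus $\tilde G$ is a supremum of functions with a common modulus of strong convexity, and it has this modulus too. So $\tilde\varphi(z)=\min_w\tilde G(w)+\langle w,z\rangle$ is concave, has a Lipschitz gradient, and satisfies (17).

It remains to check exactness. For $w\in U$, the chain rule gives $\partial\tilde G(w)=h'(q(w))\,Y(w)$. Fix an admissible dictionary. By (17) and the optimality conditions, $\lambda\in\mathbb R_+^I$ maximizes $\tilde f$ if and only if there is $w\in K\cap U$ such that

$$
A\lambda\in s\,Y(w)\ \text{ with } s=-h'(q(w))>0,\qquad\text{and}\qquad\sum_{i\in I}\lambda_i=\langle w,A\lambda\rangle .
$$

Such a pair exists: take for $w$ a maximizer of $q$ over $K$, and for $\lambda/s$ a Kuhn-Tucker vector of that problem.

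For any such pair, $\lambda/s$ is feasible for $(D_{\mathcal B})$ and its sum is $q(w)$. Every feasible $\lambda'$ satisfies $\sum_i\lambda_i'\ge\langle w,A\lambda'\rangle\ge q(w)$. Therefore $\lambda/s$ solves $(D_{\mathcal B})$. □
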